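# Spare halls and the approximability of lecture-hall assignment on corridors and grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The *lecture-hall assignment problem* asks for a conflict-free assignment of timetabled lectures to halls that minimizes the distance students walk between back-to-back lectures. It has no constant-factor approximation in general unless P = NP. We determine its approximability, up to polylogarithmic factors, when the halls are interchangeable and form a corridor ($q=1$), a square grid ($q=2$), or another regular $q$-dimensional campus. If $s$ of the $m$ halls are spare at the busiest time, the answer is

$$\rho=\min\Big\{m,\ \frac{m}{s^{q/(q+1)}},\ \frac{m^2}{s^2}\Big\}^{1/q}.$$

A randomized algorithm attains this ratio, up to a polylogarithmic factor, for arbitrary lecture intervals and student flows. It never double-books a hall. In particular, any constant fraction of spare halls gives a polylogarithmic approximation. The matching lower bound assumes the randomized Exponential Time Hypothesis and holds even for one-period lectures, with polynomially many periods. When $s\le m^{1-\gamma}$ for a constant $\gamma>0$, approximation within $\rho^{1-\delta}$ is NP-hard for every $\delta>0$. We also treat capacities, features and penalties when hall types repeat periodically and sufficiently often. There the guarantee is relative to the best assignment that keeps a fraction of each type idle.

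*Keywords:* lecture-hall assignment, quadratic assignment problem, interval scheduling, approximation algorithms, hardness of approximation, discrepancy

## 1. Introduction and background

Once a university has fixed its timetable, it must place each lecture in a hall, and this choice determines how far students walk. Raviv (2026) modeled the decision as a quadratic assignment problem (QAP) with interval conflicts. He showed that it inherits the inapproximability of the QAP, yet solved large real instances to near-optimality. This contrast raises the question of which features of a campus and a timetable make good assignments computable. We answer it for regular campuses with interchangeable halls, where the deciding quantity is the number of halls left idle at the peak of the day.

Three streams of literature bear on the question. The first concerns the approximability of the QAP. The problem admits no constant ratio unless P = NP (Sahni and Gonzalez, 1976), even for unevenly spaced locations on a line (Queyranne, 1986). Some regularity of the campus is therefore needed. Evenly spaced locations give the linear and grid arrangement problems, which have polylogarithmic approximations by recursive bisection (Leighton and Rao, 1999) and by spreading metrics (Even et al., 2000). Grid arrangement becomes hard within polynomial factors when some items are pinned (Gupta and Sidiropoulos, 2013). These problems have no time dimension.

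The second stream concerns activities with fixed time intervals. Carter and Tovey (1992) and Kolen et al. (2007) study feasibility and linear objectives. The walking objective also occurs in airport gate assignment, where it has been treated by exact methods and heuristics (Mangoubi and Mathaisel, 1985; Karsu et al., 2021).

The third stream, which is the closest, concerns layouts that change over time. Offline dynamic linear arrangement has polylogarithmic approximations (Olver et al., 2018; see also arXiv:2612.36378). There, one set of items is present throughout, and every item may move at a common price. Räcke et al. (2022) use spreading constraints to approximate dynamic balanced partitioning with enlarged capacities. Lectures differ from such items in that they start and end at arbitrary times and cannot move while in progress.

*Research gap and contribution.* To our knowledge, no earlier algorithm for general timetables improves polynomially on a ratio equal to the campus diameter, even on a corridor. For interchangeable halls on a regular campus and back-to-back successor pairs, we prove that the best ratio is $\rho$ up to polylogarithmic factors (Theorems 1 and 2). The lower bounds rest on the complexity assumptions named in the abstract. Table 1 lists the main cases.

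**Table 1.** The ratio $\rho$ for $m$ halls, of which $s$ are spare.

| Spare halls | Corridor | Square grid |
|---|---|---|
| $s=0$ | $m$ | $m^{1/2}$ |
| $s=m^x$, $0\le x<1$ | $m^{\min\{1-x/2,\ 2-2x\}}$ | $m^{\min\{1/2-x/3,\ 1-x\}}$ |
| $s=\varepsilon m$, $m$ large | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

The two branches have a simple explanation. Cutting the timetable into pieces that each use about $k$ halls at a time costs a factor $(m/k)^{1/q}$. Sending each piece to a random half of the campus creates an imbalance of about $\sqrt{mk}$, which the spare halls absorb if $k\le s^2/m$. For larger pieces, we show that the imbalance can be repaired by moving roughly a fraction $k/s$ of the lectures, however many halls there are. Cutting and repairing cost the same at $k=s^{q/(q+1)}$. The repair lemma, and a reduction showing that both branches are optimal, are the main new ingredients.

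## 2. Problem statement and complexity

An instance consists of the following data.

**Halls ($H$).** The halls are numbered $1,\dots,m$, and the walking distances $d_{h,h'}$ form a metric.

**Lectures ($L$).** Each lecture $l$ occupies a nonempty half-open time interval $I_l$.

**Immediate-successor relation ($A$).** For each $(l,l')\in A$, lecture $l'$ starts when $l$ ends, so a changeover break counts as part of the earlier lecture. The pair has a weight $c_{l,l'}\ge0$, its shared enrollment.

An assignment $a:L\to H$ is *feasible* if overlapping lectures receive different halls. Its cost is $\sum_{(l,l')\in A}c_{l,l'}\,d_{a_l,a_{l'}}$, and OPT is the least cost of a feasible assignment. Until Subsection 3.5, every hall suits every lecture and there are no assignment penalties.

We make the following standing assumption.

**Regular-campus assumption.** For fixed rational constants $q,C\ge1$:

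- (R1) $d_{h,h'}\le C|h-h'|^{1/q}$ for all halls $h,h'$;
- (R2) for every $k\ge1$, any $k+1$ halls include two at distance at least $k^{1/q}$.

An evenly spaced corridor is regular with $q=C=1$. A $q$-dimensional cubic grid whose side is a power of two is regular, after rescaling, when numbered along a Hilbert curve (Gotsman and Lindenbaum, 1996). For other side lengths, spread the grid evenly inside the next larger such grid and use the induced order. Constants in $O(\cdot)$ may depend on $q$ and $C$.

For $S\subseteq L$, let $\omega_t(S)$ be the number of lectures of $S$ in progress at time $t$. The *load* of $S$ is $\omega(S)=\max_t\omega_t(S)$. Greedy coloring places any family of intervals in as many halls as its load. An instance is therefore feasible exactly when its number of *spare halls*,

$$s=m-\omega(L),$$

is nonnegative. Put $n=|L|+m$ and

$$w=\max\{1,\ s^{q/(q+1)},\ s^2/m\},\qquad \rho=(m/w)^{1/q}.\tag{1}$$

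Note that $w\le\max\{1,s\}$.

**Theorem 1.** *On a regular campus with interchangeable halls and $s\ge0$, a randomized algorithm with polynomial expected running time always returns a feasible assignment. Its expected cost is $O(\rho\log^{2+3/q}n)\cdot\mathrm{OPT}$.*

For the lower bound, fix any polynomial-time constructible family of regular campuses that has, for every large $x$, a member with between $x$ and $x^2$ halls. Corridors and square grids are examples. Fix also a polynomial-time computable function $s(m)\in\{0,\dots,m-1\}$.

**Theorem 2.** *Consider instances on these campuses with interchangeable halls, exactly $s(m)$ spare halls and one-period lectures, in which $n$ and the integer weights are polynomial in $m$.*

*(a) If $s(m)\le m^{1-\gamma}$ for a constant $\gamma>0$, then approximation within $\rho^{1-\delta}$ is NP-hard for every constant $\delta\in(0,1)$.*

*(b) If $\rho\ge\log^{25}m$ for all large $m$, then no polynomial-time algorithm has ratio $\rho/\log^{21}m$ unless the Exponential Time Hypothesis (ETH) fails.*

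*The same bounds apply to randomized algorithms under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH, respectively.*

When $\rho<\log^{25}m$, the ratio in Theorem 1 is already polylogarithmic. We prove Theorem 2 here and Theorem 1 in Section 3.

The reduction starts from positive 1-in-3 SAT. Each clause consists of three variables, and a solution makes exactly one variable of each clause true. This problem is NP-complete (Schaefer, 1978). Let $r$ be the number of variables plus the number of clauses. The standard reduction from 3-SAT has linear size, so ETH excludes running time $2^{o(r)}$ (Impagliazzo et al., 2001).

Fix a positive rational $c_0\le 1/(4(4C)^q)$. We may assume that every variable occurs in a clause. By taking disjoint copies, we may also assume that the number $\nu$ of variables is at least $12/c_0$.

**Proposition 3.** *Let a formula $\varphi$, a regular campus and an integer $0\le s<m$ be given. Put $Q=\lceil 96\,r\lceil\log_2m\rceil^2/c_0\rceil$, and suppose that $\rho\ge Q^6$. In time polynomial in $m$, one can construct a timetable of one-period lectures with exactly $s$ spare halls such that*

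- *if $\varphi$ has a solution, then $\mathrm{OPT}\le 18\,CQ^4w^{1/q}$;*
- *otherwise, $\mathrm{OPT}\ge m^{1/q}/(192\,Q)$.*

*The weights become integers polynomial in $m$ after multiplication by a common factor.*

*Proof.* We place a copy of $\varphi$ on each edge of a hypercube. A solution allows every edge to be split between its two ends. If there is no solution, split edges create imbalances, which we combine with signs until they exceed $s$. Charikar et al. (2011) use a related amplification for set discrepancy.

*Parameters.* Orient arbitrarily the edges of the $D$-dimensional hypercube, which has $N=2^D$ vertices and $E=DN/2$ edges. Let $O$ be the set of *owners*: the vertices, and the pairs $(e,i)$ of an edge and a variable. Put

$$P=|O|+3E,\qquad K=\lfloor (m-s)/P\rfloor,$$

and choose $D$ as large as possible subject to $K\ge Q^3w$.

We have $m\ge Q^6w$ and $s\le\sqrt{mw}\le m/Q^3$. For $D=2$ we have $P\le Q$, so $D=2$ is admissible. Each further dimension multiplies $P$ by at most 3. Hence

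$$Q^3w\le K\le6Q^3w,\qquad m-KP<s+P\le 2m/Q^3\le c_0m/4.\tag{2}$$

In particular, $m/K\le2P\le2NDr\le NQ/48$.

Let $z=\lceil K^{1/q}\rceil$, and let $b$ be the least power of two with $b\ge\max\{2,(Qs/K)^2\}$. Since $s^2\le mw$, we get $(Qs/K)^2\le m/(QK)\le N/48$. Thus $b\le N/2$, and $b$ divides $E$. Since $s\le w^{1+1/q}$, we also get $Qs/K\le z$. Therefore

$$s\le K\sqrt b/Q,\qquad \sqrt b\le2z.\tag{3}$$

Divide the edges into *blocks* of size $b$. Let $\mathcal F$ be a list of $b^4$ vectors in $\{\pm1\}^b$ such that the coordinates of a random member are uniform and four-wise independent. To obtain one, evaluate each polynomial of degree at most three over $\mathbb F_b$ at all points and keep one bit of each value.

For $v\in\mathbb R^b$ and a random $\alpha\in\mathcal F$, the sum $\alpha\cdot v$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. Hölder's inequality, as in Berger (1997), gives

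$$\mathbb E_\alpha|\alpha\cdot v|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3b}.\tag{4}$$

*The timetable.* There is one *test*, lasting two periods, for each block, each clause and each $\alpha\in\mathcal F$. The coordinates of $\alpha$ are indexed by the edges of the block. The day consists of period 0, then the tests grouped by block, and then a final period.

A *strand* is a sequence of lectures in consecutive periods, each joined to the next by a successor pair of weight 1. We create the following lectures.

- For each owner $o$ and each $k\in\{1,\dots,K\}$, there is a whole-day *owner strand* $(o,k)$.
- For each edge $e$ and each $k$, there are three lectures in every period. During the tests of the block of $e$, they are *test lectures*. Before these tests they form three strands, and afterwards they form three more.
- There are $m-s-KP$ further whole-day strands.

Every period thus has exactly $m-s$ lectures.

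Consider a test with clause $\chi$ and vector $\alpha$, an edge $e=(u,u')$ of its block, and an index $k$. In one of the two periods, the three test lectures of $(e,k)$ have the owners $(e,i)$, $i\in\chi$. In the other period they have the owners $u,u',u'$. The owners $(e,i)$ come first exactly when $\alpha_e=1$.

There are two further kinds of successor pair.

- *Ties.* Each test lecture with owner $o$ and index $k$ is a successor of the lecture of strand $(o,k)$ in the preceding period. The ties have equal weights, which sum to $z$.
- *Bonds.* For each owner $o$ and each ordered pair $k\ne k'$, the period-1 lecture of $(o,k')$ is a successor of the period-0 lecture of $(o,k)$. Each bond has weight $1/(|O|K^2)$.

The size of the instance and the common denominator of the weights are polynomial in $m$.

*Suppose that $\varphi$ has a solution.* Attach each vertex to itself. For each edge $e=(u,u')$, attach the owner $(e,i)$ to $u$ if variable $i$ is true, and to $u'$ otherwise. In every test period of $e$, one test lecture of $(e,k)$ has its owner attached to $u$, and two have their owners attached to $u'$.

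Form a group of halls for each vertex $u$ and index $k$. It contains one hall for each strand $(o,k)$ with $o$ attached to $u$, one hall for each edge leaving $u$, and two halls for each edge entering $u$. A group has at most $1+D(\nu+2)\le Q$ halls. Give each group consecutive hall numbers, and place the $K$ groups of each vertex consecutively. Give each further whole-day strand a hall of its own.

The three halls reserved for $(e,k)$ hold its strands before and after the tests. During the tests they hold each test lecture in the group of its owner. Every strand stays in one hall. By (R1), ties have length at most $CQ$ and bonds have length at most $CQK^{1/q}$. The bonds have total weight at most 1, so by (2) the cost is at most $CQ(z+K^{1/q})\le18\,CQ^4w^{1/q}$.

*Suppose that $\varphi$ has no solution.* Fix a feasible assignment and a set $H_0$ of halls with $c_0m\le|H_0|\le m/2$. Let $S$ be the set of lectures assigned to $H_0$. We claim that the pairs cut by $S$, meaning those with exactly one lecture in $S$, weigh at least $1/(12Q)$.

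We may assume that they weigh less than $1/Q$, so no strand is cut. Let $y_o$ be the fraction of the $K$ strands of owner $o$ that lie in $S$, and let $x_o\in\{0,1\}$ be nearest to $y_o$. The cut bonds weigh $\sum_o2y_o(1-y_o)/|O|$, whence

$$\sum_o|y_o-x_o|\le|O|/Q.\tag{5}$$

By (2), the number of halls without an owner strand in period 0 is

$$m-KP+3EK\le c_0m/4+3m/\nu\le c_0m/2.$$

So both $S$ and its complement contain at least $c_0m/2\ge c_0K|O|/2$ owner strands. By (5), each of the values 0 and 1 is taken by $x$ on at least $c_0|O|/4\ge c_0E\nu/4$ owners.

Call $e=(u,u')$ *mixed* if $x$ is not constant on $u$, $u'$ and the owners $(e,i)$. Let $\mu$ be the number of mixed edges. Choose a value taken by $x$ on at most half of the vertices, and let $U$ be the set of vertices with that value. At least $|U|$ hypercube edges leave $U$ (Harper, 1964), so $|U|\le\mu$. An owner with the chosen value lies in $U$, on a mixed edge, or on an edge inside $U$. Hence $c_0E\nu/4\le\mu+\mu\nu+\mu D\nu/2\le3D\nu\mu$, that is,

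$$\mu\ge c_0E/(12D).\tag{6}$$

For $e=(u,u')$ and a clause $\chi$, define

$$v_{e,\chi}=\sum_{i\in\chi}y_{(e,i)}-y_u-2y_{u'}.$$

With $x$ in place of $y$, this expression is an integer. Suppose that for some edge $e$ this integer vanishes for every clause. If $x_u\ne x_{u'}$, then the values $x_{(e,i)}$ or their complements solve $\varphi$, which is impossible. If $x_u=x_{u'}$, then every $x_{(e,i)}$ has the same value, and $e$ is not mixed.

Each mixed edge therefore has a clause for which the integer is nonzero. Select one such clause per mixed edge. Each owner has total absolute coefficient at most $2D$ in the selected expressions. By (5), (6) and $|O|\le Er$,

$$\sum_{e,\chi}|v_{e,\chi}|\ge\mu-2D|O|/Q\ge c_0E/(16D).$$

The mean $\bar v$ of $|v_{e,\chi}|$ over all edges and clauses is thus at least $c_0/(16Dr)\ge6/Q$.

Only $s$ halls are idle in any period, so $|H_0|-s\le\omega_t(S)\le|H_0|$ throughout the day. Consider one test. If none of its ties were cut, the first-period load of $S$ minus the second-period load would be $K\sum_e\alpha_ev_{e,\chi}$, summed over the block. Each cut tie changes this difference by one. Hence at least $K|\sum_e\alpha_ev_{e,\chi}|-s$ of the test's $6bK$ ties are cut.

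Average over all tests and apply (4) and (3). The fraction of ties that are cut is at least

$$\frac{K\bar v\sqrt{b/3}-s}{6bK}\ \ge\ \frac{2K\sqrt b/Q-K\sqrt b/Q}{6bK}\ =\ \frac1{6Q\sqrt b}\ \ge\ \frac1{12Qz}.$$

The ties have total weight $z$, so the claim follows.

Finally, let $R_0=(m/4)^{1/q}/4$. For $R\in[R_0,2R_0]$, the ball of radius $R$ around hall 1 has at least $c_0m$ halls by (R1), and at most $m/4+1\le m/2$ halls by (R2). A pair placed in halls $h,h'$ is cut by these balls for a set of radii of length at most $d_{h,h'}$. Integrating the claim over $R$ shows that the assignment costs at least $R_0/(12Q)\ge m^{1/q}/(192\,Q)$. ∎

*Proof of Theorem 2.* The two cases of Proposition 3 differ by a factor $\Omega(\rho/Q^5)$.

In (a), $\rho$ is at least a fixed positive power of $m$. Taking $m$ to be a sufficiently large polynomial in $r$ gives $\rho^\delta\ge Q^6$. The gap then exceeds $\rho^{1-\delta}$ by an unbounded factor.

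In (b), take $2^{\sqrt r}\le m\le2^{2\sqrt r}$, so that $Q=O(\log^4m)$. For large $r$ we have $\rho\ge Q^6$, and the gap is $\Omega(\rho/\log^{20}m)$. The stated ratio would then decide $\varphi$ in time $2^{O(\sqrt r)}$.

For randomized algorithms, Markov's inequality turns bounds on expected cost and time into a bounded-error decision procedure. ∎

## 3. Models and algorithms

The algorithm repeatedly halves the campus and divides the lectures between the two halves. Throughout, $\Lambda=\lceil\log_2n\rceil+3$, and $\mathcal T$ is the set of at most $2n$ start and end times. Loads need to be checked only at times in $\mathcal T$.

### 3.1. Two relaxations

*The matching bound.* Call a subset of $A$ a *matching* if it gives each lecture at most one successor and at most one predecessor. Compute a maximum-weight matching $A_0$ by bipartite matching, and let $W$ be the weight of $A\setminus A_0$.

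Two successors of a lecture overlap, as do two predecessors. In a feasible assignment, the pairs that stay in one hall therefore form a matching. Every other pair has length at least 1 by (R2). Hence $W\le\mathrm{OPT}$.

A *run* of a set $S\subseteq L$ is a maximal path of $A_0$ within $S$, possibly a single lecture. Each run occupies a time interval. The runs of $S$ have the same load as $S$ at every time.

*The spreading bound.* We adapt the relaxation of Even et al. (2000). Let $\Gamma(k)$ be the minimum, over halls $h$, of the sum of the $k$ smallest distances from $h$, counting $d_{h,h}=0$. Over all semimetrics $\ell$ on $L$, solve

$$\begin{aligned}Z=\min\ &\sum_{(l,l')\in A}c_{l,l'}\,\ell(l,l')\\ \text{s.t. }&\sum_{l'\in S}\ell(l,l')\ge\Gamma(|S|)\quad\text{for all } l\in L\text{ and all sets } S\text{ of simultaneous lectures.}\end{aligned}\tag{7}$$

For fixed $l$, time and $|S|$, the tightest constraint is found by sorting. The ellipsoid method therefore solves (7) in polynomial time. A feasible assignment gives the solution $\ell(l,l')=d_{a_l,a_{l'}}$, so $Z\le\mathrm{OPT}$.

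Fix an optimal $\ell$. Write $Z(S)$ and $W(S)$ for the contributions to $Z$ and $W$ of the pairs with both lectures in $S$.

**Lemma 4.** *For every $S\subseteq L$ and integer $k\ge1$, one can sample a partition of $S$ into pieces of load at most $2k$ that separates pairs of expected total weight $O(\Lambda)\,Z(S)/k^{1/q}$.*

*Proof.* We use the random partition of Calinescu et al. (2004); see also Fakcharoenphol et al. (2004). Given a semimetric $\ell$ on at most $n$ points and $R>0$, it produces parts that each lie in a ball of radius $R$. It separates $l$ from $l'$ with probability $O(\log n)\,\ell(l,l')/R$. Take $R=k^{1/q}/4$.

Suppose that such a ball contains $2k+1$ simultaneous lectures. By (R2), the $(k+1)$-st smallest distance from any hall is at least $k^{1/q}/2$. Thus $\Gamma(2k+1)\ge(k+1)k^{1/q}/2>(2k+1)R$, contrary to (7). ∎

### 3.2. Repairing a random split

Given a sign $\sigma_u=\pm1$ on each interval $u$ of a family, the *imbalance* at time $t$ is $|\sum_{u\ni t}\sigma_u|$. The incidence matrix of times and intervals is totally unimodular (Schrijver, 1986), and we use this twice.

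First, every family of intervals has a polynomial-time computable signing with imbalance at most 1 at all times. Indeed, if $\omega_t$ is its load at time $t$, then the system

$$\lfloor\omega_t/2\rfloor\le\sum_{u\ni t}x_u\le\lceil\omega_t/2\rceil,\qquad 0\le x\le1,$$

is satisfied by $x\equiv1/2$, so it has an integral solution.

The second use is the following lemma. It bounds the fraction of intervals that must be deleted in terms of $k/\theta$, regardless of the load.

**Lemma 5.** *Let $g\ge1$ intervals with endpoints in $\mathcal T$ be divided into classes of at most $k$ members. Give each class an independent uniform sign. For an integer $1\le\theta\le n$, let $Y$ be the least number of intervals whose deletion leaves imbalance at most $\theta$ at all times. An optimal deletion set can be computed in polynomial time, and*

$$\mathbb E\,Y=O(gk\log n/\theta).$$

*Proof.* Let $\sigma_u$ be the sign of interval $u$, and consider the linear program

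$$\min\Big\{\sum_uy_u\ :\ -\theta\le\sum_{u\ni t}\sigma_u(1-y_u)\le\theta\ \ (t\in\mathcal T),\quad 0\le y\le1\Big\}.$$

Changing the signs of columns preserves total unimodularity. The program and its dual therefore have integral optimal solutions, and their value is $Y$.

Dualize the time constraints with optimal integral multipliers. Let $\lambda_t$ be the multiplier of the upper constraint at time $t$ minus that of the lower constraint, and put $\lambda(u)=\sum_{t\in u\cap\mathcal T}\lambda_t$. Minimizing the Lagrangian over $0\le y\le1$ gives

$$Y\le\sum_u\min\{1,\sigma_u\lambda(u)\}-\theta\|\lambda\|_1 .$$

Every integer $j$ satisfies $\min\{1,j\}\le\operatorname{sgn}j$. Consequently

$$Y\le\max_{\lambda\in\mathbb Z^{\mathcal T}}\big(X_\lambda-\theta\|\lambda\|_1\big),\qquad\text{where } X_\lambda=\sum_u\sigma_u\operatorname{sgn}\lambda(u).$$

For fixed $\lambda$, the variable $X_\lambda$ is a linear combination of the independent class signs. Each coefficient is at most the size of its class in absolute value, so the squared coefficients sum to at most $gk$. Hence $\mathbb E\,e^{\beta X_\lambda}\le e^{\beta^2gk/2}$ for every $\beta>0$.

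Take $\beta=3\ln n/\theta$. Jensen's inequality and summation over $\lambda$ give

$$e^{\beta\,\mathbb EY}\le e^{\beta^2gk/2}\sum_{\lambda}n^{-3\|\lambda\|_1}\le e^{\beta^2gk/2}\Big(\frac{1+n^{-3}}{1-n^{-3}}\Big)^{2n}\le e^{\beta^2gk/2+6/n^2}.$$

Thus $\mathbb EY\le 3gk\ln n/(2\theta)+2\theta/(n^2\ln n)$. The last term is $O(1/\theta)$ because $\theta\le n$. ∎

### 3.3. Splitting a set of lectures

A *$\tau$-split* of $S$ is a partition $S=S^+\cup S^-$ with $|\omega_t(S^+)-\omega_t(S^-)|\le\tau$ for all $t$. Its *cut weight* is the total weight of the pairs with one lecture on each side.

**Lemma 6.** *Let $\omega(S)\le M$, and let $k\ge1$ be an integer. In each case below, a $\tau$-split of $S$ can be sampled in polynomial expected time.*

*(a) If $\tau\ge\sqrt{4\Lambda kM}$, the expected cut weight is $O(\Lambda)\,Z(S)/k^{1/q}$.*

*(b) If $4\Lambda^2\le\tau\le n$, the expected cut weight is $O(\Lambda)\,Z(S)/k^{1/q}+O(\Lambda^3)\,kW(S)/\tau$.*

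*Proof.* Partition $S$ by Lemma 4, and give each piece an independent uniform sign.

(a) At a fixed time, the squared loads of the pieces sum to at most $2kM$. By Hoeffding's inequality, the imbalance exceeds $\tau$ with probability at most $2e^{-\tau^2/(4kM)}\le2e^{-\Lambda}\le1/(4n)$. So the signs give a $\tau$-split with probability at least $1/2$. Keep the partition and resample the signs until they do. Only pairs separated by the partition can be cut.

(b) Replace each piece by its runs, which inherit its sign. Let the *price* of a run be the total weight of the pairs of $A\setminus A_0$ that lie within $S$ and touch the run. The prices sum to at most $2W(S)$. We divide the runs into groups in two steps, without reference to the signs.

First, number the times of $\mathcal T$ in increasing order, starting from 1. Each run covers a nonempty range of indices. Its *anchor* is the unique index in that range divisible by the highest power of two. If the anchor $i$ is an odd multiple of $2^j$, the range lies strictly between $i-2^j$ and $i+2^j$. For fixed $j$, these open intervals are disjoint. The runs in progress at any one time therefore have at most $\Lambda$ different anchors.

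Second, sort the runs with a given anchor by nonincreasing price. For each $j\ge0$, let those of ranks $2^j,\dots,2^{j+1}-1$ form a group.

The groups have three properties.

1. At any time, at most $\Lambda^2$ groups have a run in progress.
2. Each group has at most $2k$ runs from any one piece, because its runs share a time.
3. The sum over groups of the group's size times its largest price is at most $4W(S)$. Indeed, $2^j$ times the price at rank $2^j$ is at most twice the sum of the prices at the ranks in $(2^{j-1},2^j]$.

Apply Lemma 5 to each group, with the pieces as classes and with

$$\theta=\lfloor(\tau-1)/\Lambda^2\rfloor\ge\tau/(2\Lambda^2).$$

Then give the family of all deleted runs a new signing with imbalance at most 1. By property 1, the total imbalance is at most $\Lambda^2\theta+1\le\tau$. By properties 2 and 3, the deleted runs have expected total price $O(k\Lambda/\theta)\,W(S)=O(\Lambda^3)\,kW(S)/\tau$.

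Consider a cut pair that the partition did not separate. It joins two different runs of one piece, so it is not in $A_0$. At least one of the two runs was deleted, and the price of that run pays for the pair. ∎

### 3.4. The recursive algorithm

For $j\ge0$, put

$$M_j=\frac m{2^j},\qquad \tau_j=\frac s{\Lambda2^j},\qquad k_j=\Big\lfloor\frac w{4\Lambda^32^j}\Big\rfloor,\tag{8}$$

and let $J$ be the least $j$ with $k_j=0$. Then $J\le\Lambda$.

The *cells* of level $j$ are the sets $\{h: iM_j<h\le(i+1)M_j\}$ for $0\le i<2^j$. Each is the union of two cells of level $j+1$. It has at least $\lfloor M_j\rfloor$ halls and, by (R1), diameter at most $CM_j^{1/q}$.

**Algorithm 1.**

1. Compute $A_0$ and $\ell$, and give all lectures to the cell of level 0.
2. For $j=0,\dots,J-1$, divide the lectures of each level-$j$ cell between its two subcells. Use Lemma 6 with $M_j,k_j,\tau_j$, taking part (a) if $w=s^2/m$ and part (b) otherwise.
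3. In each cell of level $J$, form the runs of its lectures. Assign each run to one hall of the cell by greedy interval coloring.

*Proof of Theorem 1.* We first check that the algorithm is well defined and feasible. We claim that the lectures of a level-$j$ cell have load at most

$$(m-s+js/\Lambda)/2^j\le M_j\qquad(0\le j\le J).\tag{9}$$

This holds for $j=0$, and a $\tau_j$-split carries it from $j$ to $j+1$.

It remains to verify the hypotheses of Lemma 6 for $j<J$. Here $w\ge4\Lambda^32^j>1$, so $w\le s$ and $4\Lambda^2\le\tau_j\le n$. If $w=s^2/m$, then also

$$\tau_j^2=wM_j/(\Lambda^22^j)\ge4\Lambda k_jM_j.$$

This proves (9). Loads are integers, so each final cell has load at most $\lfloor M_J\rfloor$, and step 3 succeeds.

We now bound the cost. A pair cut at level $j$ has final length at most $CM_j^{1/q}$. Over the lecture sets $S$ of the level-$j$ cells, the values $Z(S)$ sum to at most $Z$ and the values $W(S)$ sum to at most $W$. Since $k_j\ge w/(8\Lambda^32^j)$, the first term in Lemma 6 contributes an expected cost of

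$$O(\Lambda)\,(M_j/k_j)^{1/q}Z=O(\Lambda^{1+3/q}\rho)\,Z.$$

The second term occurs only when $w=s^{q/(q+1)}$. In that case $k_j/\tau_j\le w/(4\Lambda^2s)=w^{-1/q}/(4\Lambda^2)$, so this term contributes $O(\Lambda\rho)\,W$.

A pair that is never cut has length zero if it belongs to $A_0$. Otherwise its length is at most $CM_J^{1/q}=O(\Lambda^{3/q}\rho)$, because $M_J<4\Lambda^3m/w$.

Summing over at most $\Lambda$ levels, the expected cost is $O(\Lambda^{2+3/q}\rho)(Z+W)$. Finally, $Z+W\le2\,\mathrm{OPT}$. ∎

### 3.5. Capacities, features and assignment penalties

In the model of Raviv (2026), each lecture $l$ also has a set $H(l)$ of compatible halls and penalties $p_{lh}\ge0$, which are added to the cost. We now allow both, provided that they depend only on the *type* of the hall.

Assume that the types repeat along the numbering with a period $B$ that divides $m$, as in a row of identical buildings. Let $m_y\ge m/B$ be the number of halls of type $y$. For $0<\varepsilon<1$, let $\mathrm{OPT}_\varepsilon$ be the least total cost of a feasible compatible assignment that uses at most $(1-\varepsilon)m_y$ halls of each type $y$ at any time.

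**Theorem 7.** *On such a regular campus, suppose that $m\ge20B\varepsilon^{-2}\ln(2n)$ and that $\mathrm{OPT}_\varepsilon$ is finite. In polynomial expected time, one can find a feasible compatible assignment of expected total cost*

$$O\big((B/\varepsilon^2)^{1/q}\log^{2+3/q}n\big)\cdot\mathrm{OPT}_\varepsilon.$$

*Proof.* The bounds of Subsection 3.1 give $Z,W\le\mathrm{OPT}_\varepsilon$. We first choose a type for every lecture and then choose the halls.

For each run of $L$, build a layered network with a node $(l,y)$ for each of its lectures $l$ and each type $y$ compatible with $l$. Join all nodes of consecutive layers. A node costs the corresponding penalty. An arc from $(l,y)$ to $(l',y')$ costs $c_{l,l'}$ if $y\ne y'$, and nothing otherwise.

By linear programming, send one unit of flow through each network at least total cost, subject to the following constraint. For every time and type $y$, the total flow through the nodes $(l,y)$ of lectures in progress is at most $(1-\varepsilon)m_y$. Distinct halls are at distance at least 1, so the optimum is at most $\mathrm{OPT}_\varepsilon$.

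Decompose each flow into paths, and sample one path per run independently. The load of type $y$ at a given time is a sum of independent indicators. By Bernstein's inequality, it exceeds $(1-\varepsilon/2)m_y$ with probability at most $e^{-\varepsilon^2m_y/10}\le1/(4n^2)$. Resample until this happens for no time and type. Each trial succeeds with probability at least $1/2$. The penalties plus the weight of the pairs of $A_0$ that change type therefore have expectation at most $2\,\mathrm{OPT}_\varepsilon$.

Now run the recursion with $w=\varepsilon^2m/(32B)$ in the definitions of $k_j$ and $J$. At level $j$, split as in Lemma 6(a), but require each type $y$ to have imbalance at most $\varepsilon m_y/(4\Lambda2^j)$. Inductively, the load of type $y$ in a level-$j$ cell is at most

$$\big(1-\varepsilon/2+j\varepsilon/(4\Lambda)\big)\,m_y/2^j\le(1-\varepsilon/4)\,m_y/2^j.$$

By Hoeffding's inequality, the requirement fails for a given time and type with probability at most

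$$2\exp\big(-\varepsilon^2m_y/(64\Lambda^2k_j2^j)\big)\le2e^{-2\Lambda}.$$

Each signing therefore succeeds with probability at least $1/2$.

If $J=0$, the single cell has enough halls of each type. If $J\ge1$, then $M_J\ge m/w\ge4B/\varepsilon$. A final cell then has at least $(M_J-B)m_y/m\ge(1-\varepsilon/4)m_y/2^J$ halls of type $y$, which is again enough. In each final cell, color the runs of the lectures of each type with halls of that type.

As in the proof of Theorem 1, the cut pairs have expected cost $O(\Lambda^{2+3/q}(m/w)^{1/q})\,Z$. An uncut pair has length $O(\Lambda^{3/q}(m/w)^{1/q})$, and it has length zero unless it lies outside $A_0$ or changes type. Adding the penalties proves the bound. ∎

## 4. Conclusions and future research

For interchangeable halls on a regular campus, with back-to-back successor pairs, the number of spare halls determines the approximability of lecture-hall assignment up to polylogarithmic factors, assuming randomized ETH. A fully booked corridor allows essentially nothing better than a ratio equal to its length. Any constant vacancy rate allows a polylogarithmic ratio, measured against the computable lower bound $\max\{Z,W\}$. These are worst-case results, and we have not optimized the logarithmic factors or tested the algorithm on data.

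Three directions remain open. First, the hard instances have polynomially many periods, so better ratios may be possible when the number of periods is small. Second, a lower bound for small constant vacancy rates $\varepsilon$ would show whether the factor $\varepsilon^{-2/q}$ is needed in that range as well. Third, real campuses have irregular geometry and co-located halls, which (R1) and (R2) exclude. It would be useful to know which weaker conditions suffice, and whether the spreading constraints (7) strengthen the biclique formulation of Raviv (2026) in computation.
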